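# Optimal and Depth-Independent Transferability Bounds for Convolutional Networks in Stationary Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional neural networks (CNNs) are often trained on small windows of a signal and deployed on much larger ones. For stationary tasks, Owerko et al. bounded the resulting increase in loss in terms of the receptive field and the product of the filters' $L^1$ norms. In this paper, we determine the best possible bound in those parameters. It implies that the increase is at most proportional to the inverse window width, rather than to its square root, with a constant that does not involve the filter norms. It also shows that zero padding can fail once the receptive field is as wide as the window. We then remove this restriction by padding each window with independent training windows. The resulting bound involves the Lipschitz constant of the model and the dependence range of the data, but neither depth nor filter width. For wide windows, no method based on windowed data improves it by more than a factor of two. Finally, for finite-valued inputs, we prove that this depth-independent transfer occurs exactly when the input is a shift-equivariant function of independent noise.

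## I. Introduction

How wide must a training example be if the model is to be used on an unbounded domain? In spatial problems such as tracking and multi-agent coordination, labeled examples may be affordable only on small regions. A CNN trained on these regions can be run on a region of any size. However, its training loss is measured on padded inputs, and padding is known to affect what a network learns [1].

Owerko, Kanatsoulis, Bondarchuk, Bucci and Ribeiro [2] gave a guarantee for jointly stationary signals; see also [3]. Consider a CNN with $L$ layers and filters of width $K$. Suppose it has loss $\mathcal L_\sqcap$ on input windows of width $A$ and output windows of width $B\le A$. Their theorem states that its loss on all of $\mathbb R^d$ satisfies
$$\mathcal L_\infty\le \mathcal L_\sqcap+mC+\sqrt{\mathcal L_\sqcap\, mC},\qquad C=\frac{H^2}{B^d}\big((B+LK)^d-A^d\big)_+ . \tag{1}$$
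Here $m$ is the second moment of the input and $H$ is the product of the $L^1$ norms of the filters. Garcia Camargo, Wang and Ribeiro [4], [5] carried this analysis over to graph neural networks on grids and random geometric graphs. The grid bound in [4] has the same form, with a factor of two on the last term. General theories of size generalization [6], [7] concentrate on sets and graphs.

Inequality (1) has three limitations. For $A=B$, its error decays only as $\sqrt{LK/B}$. Its constant $H$ can be exponentially larger than the Lipschitz constant of the network. Lastly, it requires the window to grow with the depth. In this paper, we show that the first two limitations come from the analysis, while the third comes from zero padding and can be removed by changing the padding.

The padding we study is known in object detection as mosaic augmentation [8], and it resembles the block bootstrap [9]. Its mathematical counterpart is Shields' notion of almost block independence [10], which Ward [11] used on $\mathbb Z^2$. We also use the random-walk view of receptive fields [12] and adapt the Lipschitz estimates for stationary inputs in [13]. Our contributions are the following.

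- **(C1)** Determine the exact worst-case relation between $\mathcal L_\infty$ and $\mathcal L_\sqcap$, for all values of the parameters in (1).
- **(C2)** Replace $H$ by the Lipschitz constant of the model, with a sharp leading constant.
- **(C3)** Prove a two-sided bound for mosaic padding that does not depend on $L$ or $K$.
- **(C4)** Show that this bound is asymptotically optimal up to a factor of two among all methods, and characterize the finite-valued inputs for which the gap vanishes.

## II. Learning from Windows of Stationary Signals

### A. Stationary Tasks

Signals are vector-valued functions on $\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. Let $\mathcal C_T=[-T/2,T/2)^d$, and let $\sqcap_T$ be its indicator. A task is a pair $(X,Y)$ of random input and output signals.

**Assumption 1.** *The pair $(X,Y)$ is measurable, its joint law is shift-invariant, and both signals have finite second moments.*

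We write $m=\mathbb E|X(0)|^2$ and $v=\mathbb E|X(0)-\mathbb EX(0)|^2$. As in [2], the losses of a model $\Phi$ are
$$\mathcal L_\infty=\mathbb E\lim_{T\to\infty}\frac1{T^d}\int_{\mathcal C_T}|\Phi(X)-Y|^2dt,\qquad \mathcal L_\sqcap=\frac1{B^d}\,\mathbb E\int_{\mathcal C_B}|\Phi(\sqcap_AX)-Y|^2dt,$$
where $0<B\le A$.

### B. Convolutional Models

**Assumption 2.** *The model is $\Phi(x)=x_L$, where $x_0=x$ and $x_l=\sigma(h_l*x_{l-1}+b_l)$. The filters $h_l$ are bounded, matrix-valued and supported in $[-K/2,K/2]^d$. The biases $b_l$ are constant vectors. The nonlinearity $\sigma$ acts entrywise and is 1-Lipschitz.*

Let $\bar h_l$ be the entrywise absolute value of $h_l$, and set
$$g=\bar h_L*\cdots*\bar h_1,\qquad H=\int\|g(s)\|_{\rm op}\,ds,\qquad R=LK .$$
The model analyzed in [2] has one channel per layer and no biases. In that case $H=\prod_l\|h_l\|_1$, as in (1). Except for Theorem 1 and its corollary, our upper bounds need only a weaker assumption.

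**Assumption 3.** *The model has the form $\Phi(x)(t)=f(x(t+\cdot))$, where $f$ is a Lipschitz function of the restriction of its argument to $[-R/2,R/2]^d$, in the $L^2$ norm. Moreover, $\|\Phi(x)-\Phi(x')\|_2\le\Lambda\|x-x'\|_2$ for all $x,x'\in L^2$.*

The Lipschitz constant of $f$ never enters our bounds. By Young's inequality and Plancherel's theorem, every CNN satisfies Assumption 3 with
$$\Lambda\le\min\Big(H,\ \prod_l\sup_\omega\|\hat h_l(\omega)\|_{\rm op}\Big).$$
For example, if all layers use one scalar filter with $\sup|\hat h|<\|h\|_1$, then $\Lambda/H$ decays exponentially in $L$.

Under Assumptions 1 and 3, the error $\Phi(X)-Y$ is stationary and has a finite second moment. The multiparameter ergodic theorem therefore gives
$$\mathcal L_\infty=\mathbb E|\Phi(X)(t)-Y(t)|^2\quad\text{for every }t. \tag{2}$$

### C. Training on a Zero-Padded Window

In the optimal bound, the widths $A$, $B$ and $R$ enter through a single number $\beta$. Define
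$$\beta=\min\Big(2,\frac{(B+R-A)_+}{B}\Big),\qquad \theta=(1-\beta)_+^d,\qquad \kappa=1-\Big(1-\frac\beta2\Big)^d,\qquad M=H\sqrt m .$$
For $\varepsilon\ge0$, let $G_j(\varepsilon)=\big(\varepsilon-(1-2^{-j})M\big)_+^2$ and
$$G(\varepsilon)=\begin{cases}\displaystyle\sum_{j=0}^d\binom dj\beta^j(1-\beta)^{d-j}\,G_j(\varepsilon),&\beta\le1,\\[2mm] (2-\beta)^d\,G_d(\varepsilon)+\big(1-(2-\beta)^d\big)(\varepsilon-M)_+^2,&\beta\ge1.\end{cases}$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$G\big(\sqrt{\mathcal L_\infty}\big)\le\mathcal L_\sqcap . \tag{3}$$
*Conversely, fix $d,A,B,L,K$, positive $H$ and $m$, and $\varepsilon\ge0$. The infimum of $\mathcal L_\sqcap$ over all tasks and CNNs with these parameters and with $\mathcal L_\infty=\varepsilon^2$ equals $G(\varepsilon)$.*

**Corollary 1.** *Under Assumptions 1 and 2,*
$$\theta\,\mathcal L_\infty\le\mathcal L_\sqcap\qquad\text{and}\qquad\sqrt{\mathcal L_\infty}\le\sqrt{\mathcal L_\sqcap}+\kappa H\sqrt m . \tag{4}$$
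*The constants $\theta$ and $\kappa$ are optimal, even for single-channel networks with continuous filters and no biases.*

The proofs are in Appendix A. When $A=B\ge2dLK$, the first inequality in (4) gives
$$\mathcal L_\infty\le\Big(1+\frac{2dLK}{B}\Big)\mathcal L_\sqcap,$$
whatever the filter norms and the input power. The situation changes when $A\le LK$. Then $G(M/2)=0$, so an arbitrarily small training loss is compatible with $\mathcal L_\infty=H^2m/4$.

Appendix A also compares (4) with (1). Corollary 1 implies (1) whenever $d\ge2$ or $A\ge LK$. In the remaining case, (1) can fail as printed, because its last term lacks a factor of two. Corollary 1 always implies the version with that factor restored.

The next result replaces $H$ by $\Lambda$. Let $a=(B+R-A)_+/2$ and $\gamma=((A+a)^d-A^d)/B^d$.

**Theorem 2.** *Under Assumptions 1 and 3,*
$$\theta\mathcal L_\infty+\Big(\sqrt{(1-\theta)\mathcal L_\infty}-\Lambda\sqrt{m\gamma}\Big)_+^2\le\mathcal L_\sqcap, \tag{5}$$
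*and consequently*
$$\sqrt{\mathcal L_\infty}\le\sqrt{\mathcal L_\sqcap}+\Lambda\sqrt{m\gamma(1-\theta)} . \tag{6}$$
*For $d=1$ and $A\ge R$, inequality (5) is optimal under these assumptions for every value of $\mathcal L_\infty$. For any $d$, if $A=B$ and $dR/B\to0$, the last term of (6) is $(1+o(1))\Lambda\sqrt{m/2}\;dR/B$, and this leading constant is optimal.*

The proof is in Appendix B. It evaluates the model on a periodic array of windows, so that neighboring windows share their padding.

## III. Training on a Mosaic

In this section the domain is either $\mathbb R^d$ or $\mathbb Z^d$. On $\mathbb Z^d$, widths are integers and integrals are sums.

The common padding rules fail for wide receptive fields even on white noise. On $\mathbb Z$, take $Y=0$, an i.i.d. input with unit variance, and $\Phi(x)(t)=\frac12(x(t+A)-x(t-A))$. Then $\Lambda=1$ and $\mathcal L_\infty=1/2$. Yet the output vanishes on the window if the input is extended by zeros, periodically, or by reflection with period $2A$.

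Instead, we surround the window with other training examples. Partition the domain into tiles $\mathcal C_A+Ak$, $k\in\mathbb Z^d$. The *mosaic* $(\tilde X,\tilde Y)$ carries an independent copy of $(X,Y)|_{\mathcal C_A}$ on each tile. Its loss is
$$\mathcal L_\boxplus=\frac1{B^d}\,\mathbb E\int_{\mathcal C_B}|\Phi(\tilde X)-\tilde Y|^2dt .$$
This loss uses the same data as $\mathcal L_\sqcap$, namely inputs of width $A$ and labels of width $B$. The model still processes an assembled input of width $B+R$, so the saving is in the size of the examples that must be collected or solved.

### A. A Bound That Does Not Depend on Depth

The error of the mosaic depends on how well the tiles can be explained by independent sources.

**Definition 1.** *A task has tile residuals at most $(\delta_X,\delta_Y)$ if there are independent $\sigma$-fields $\mathcal F_k$, $k\in\mathbb Z^d$, such that for every $k$,*
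$$\frac1{B^d}\int_{\mathcal C_A+Ak}\mathbb E\big|X(t)-\mathbb E[X(t)\mid\mathcal F_k]\big|^2dt\le\delta_X^2,$$
$$\frac1{B^d}\int_{\mathcal C_B+Ak}\mathbb E\big|Y(t)-\mathbb E[Y(t)\mid\mathcal F_k]\big|^2dt\le\delta_Y^2 .$$

Every task has finite residuals, since the $\mathcal F_k$ may be trivial. The residuals do not depend on the model.

**Theorem 3.** *Under Assumptions 1 and 3, for every receptive field width $R$,*
$$\big|\sqrt{\mathcal L_\infty}-\sqrt{\mathcal L_\boxplus}\big|\le\sqrt2\,(\Lambda\delta_X+\delta_Y). \tag{7}$$

Two classes of tasks have small residuals. A task has *range* $\rho$ if its restrictions to sets $U$ and $U'$ are independent whenever $\|u-u'\|_\infty>\rho$ for all $u\in U$ and $u'\in U'$. A task is *noise-driven* if it has the law of $t\mapsto F(W(t+\cdot))$ for a measurable $F$, where $W$ is an i.i.d. field on $\mathbb Z^d$ or an independently marked homogeneous Poisson process on $\mathbb R^d$. Signals generated by Poisson-distributed targets and sensors, as in the tracking simulations of [2], motivate the second class.

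**Corollary 2.** *Suppose that Assumptions 1 and 3 hold.*

*(i) If the task has range $\rho$ and $A=B+\rho$, then*
$$\big|\sqrt{\mathcal L_\infty}-\sqrt{\mathcal L_\boxplus}\big|\le\Lambda\sqrt{2v\,\frac{(B+\rho)^d-B^d}{B^d}} . \tag{8}$$

*(ii) If the task is noise-driven and $A=B\to\infty$, then (7) holds with $\delta_X,\delta_Y\to0$.*

The proofs are in Appendix C. Compared with (1), the bound (8) has the range of the data in place of $LK$, the Lipschitz constant in place of $H$, and the variance in place of the second moment.

Because (7) is two-sided, it also compares the trained model with the best one. Consider any class of models with Lipschitz constant at most $\Lambda$, with no limit on depth, channels or filter width. Applying (7) twice shows that a minimizer $\hat\Phi$ of $\mathcal L_\boxplus$ in this class satisfies
$$\sqrt{\mathcal L_\infty(\hat\Phi)}\le\inf_\Phi\sqrt{\mathcal L_\infty(\Phi)}+2\sqrt2\,(\Lambda\delta_X+\delta_Y).$$

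### B. Limits of Learning from Windows

A more elaborate padding, such as a generative model fitted to the windows, might seem able to improve on (8). The next theorem limits every such method.

**Theorem 4.** *Let $d,\rho,A$ be positive integers and let $\eta>0$. There are two stationary inputs $X^0,X^1$ on $\mathbb Z^d$ that have range $\rho$, satisfy $|X^i(t)|=1$, and have the same law on $\mathcal C_A$, together with a ReLU CNN with $\Lambda\le1$ whose losses for $Y=0$ satisfy*
$$\mathcal L_\infty^0=0,\qquad\mathcal L_\infty^1\ge2\Big(1-\frac{A^d}{(A+\rho)^d}\Big)-\eta .$$

The proof is in Appendix D. The construction uses many input channels, and $\Lambda$ is the Lipschitz constant of the function computed by the network.

A method that sees only the model and the law of a window cannot distinguish these two tasks. As $d\rho/A\to0$, its worst-case error in estimating $\sqrt{\mathcal L_\infty}$ is therefore at least $(\frac12-o(1))\sqrt{2d\rho/A}$. For $\Lambda,v\le1$, the mosaic has error at most $(1+o(1))\sqrt{2d\rho/A}$ by (8). The dependence on dimension, range and window width is thus optimal.

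The hypothesis of Corollary 2(ii) is also necessary in the following sense.

**Theorem 5.** *Let $X$ be a stationary input on $\mathbb Z^d$ that takes finitely many values. Set $Y=0$ and $A=B$. Let $\Gamma(A)$ be the supremum of $|\sqrt{\mathcal L_\infty}-\sqrt{\mathcal L_\boxplus}|$ over all scalar-output ReLU CNNs with $\Lambda\le1$. Then $\Gamma(A)\to0$ as $A\to\infty$ if and only if $X$ is noise-driven.*

The proof is in Appendix E. The new part shows that uniform transfer forces almost block independence. The passage from that property to a coding of noise follows the idea of Shields [10].

## IV. Conclusions

We determined the optimal form of the transferability bound of [2] and extended it to the Lipschitz constant of the model. With zero padding, a vanishing training loss guarantees a vanishing deployment loss exactly when the input window is wider than the receptive field. With mosaic padding, the required width is set by the dependence in the data and the Lipschitz constant, at any depth. Like (1), these results concern expected losses of shift-equivariant models. They do not address finite-sample error, optimization error or strided layers.

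## Appendix A. Proof of Theorem 1 and Corollary 1

Write $\varepsilon=\sqrt{\mathcal L_\infty}$, and let $\langle\cdot\rangle$ denote the average over $t\in\mathcal C_B$. We ignore boundaries of cubes, which have measure zero. We assume $H>0$, since otherwise the model is constant and the claims are immediate.

*A pointwise bound.* Induction over the layers, applied entrywise, gives
$$|\Phi(x)(t)-\Phi(x')(t)|\le\int\|g(s)\|_{\rm op}\,|x(t-s)-x'(t-s)|\,ds .$$
Let $S$ have density $\|g\|_{\rm op}/H$, so that $S\in[-R/2,R/2]^d$. Put $q(t)=P(t-S\notin\mathcal C_A)$. By Minkowski's inequality and stationarity,
$$\big(\mathbb E|\Phi(X)(t)-\Phi(\sqcap_AX)(t)|^2\big)^{1/2}\le Mq(t).$$
The triangle inequality and (2) now give
$$\mathcal L_\sqcap\ge\langle\psi(q)\rangle,\qquad\psi(u)=(\varepsilon-Mu)_+^2 .$$
The function $\psi$ is convex and nonincreasing.

*The worst law of $S$.* Let $\xi$ be uniform on $\{\pm1\}^d$ and independent of $S$. Put $\bar q(t)=P(t-\xi S\notin\mathcal C_A)$, with the product taken coordinatewise. Both cubes are invariant under coordinate reflections, so Jensen's inequality gives $\langle\psi(q)\rangle\ge\langle\psi(\bar q)\rangle$. Conditioning on $S$,
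$$1-\bar q(t)=\mathbb E\prod_{i=1}^dw(t_i,|S_i|),\qquad w(u,r)=\tfrac12\mathbf 1_{|u-r|<A/2}+\tfrac12\mathbf 1_{|u+r|<A/2}.$$
For $|u|<A/2$, the function $w(u,r)$ is nonincreasing in $r\ge0$. Since $B\le A$, on $\mathcal C_B$ we obtain
$$\bar q(t)\le q_*(t):=1-\prod_iw(t_i,R/2).$$
Hence $\mathcal L_\sqcap\ge\langle\psi(q_*)\rangle$.

For uniform $t\in\mathcal C_B$, the factors $w(t_i,R/2)$ are independent. If $\beta\le1$, each equals $1/2$ with probability $\beta$ and equals $1$ otherwise. If $\beta\ge1$, each equals $1/2$ with probability $2-\beta$ and equals $0$ otherwise. Thus $\langle\psi(q_*)\rangle=G(\varepsilon)$, which proves (3).

The same description shows that $q_*=0$ on a fraction $\theta$ of $\mathcal C_B$ and that $\langle q_*\rangle=\kappa$. Therefore $G(\varepsilon)\ge\theta\varepsilon^2$ and, by Jensen's inequality, $G(\varepsilon)\ge\psi(\kappa)$. This proves (4).

*Optimality of (3).* Take $X\equiv\sqrt m$ and $Y\equiv0$. For each $\xi\in\{\pm1\}^d$, let $\phi_\xi$ be a continuous probability density supported in $[-K/2,K/2]^d$ and within distance $\eta$ of $\xi K/2$. Build a ReLU network with $2^d$ parallel branches, where branch $\xi$ uses $\phi_\xi$ in every layer. The last layer adds the branches with weights $2^{-d}H$ and has bias $\varepsilon-M$.

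Then $g=2^{-d}H\sum_\xi\phi_\xi^{*L}$, and all hidden preactivations are nonnegative. Consequently,
$$\Phi(X)\equiv\varepsilon,\qquad\Phi(\sqcap_AX)=(\varepsilon-Mq)_+ .$$
As $\eta\to0$, we have $q\to q_*$ almost everywhere, so $\mathcal L_\sqcap\to G(\varepsilon)$.

*Optimality of (4) with one channel and no biases.* Keep $X\equiv\sqrt m$. For $\kappa$, use one fixed $\phi_\xi$ in all layers of a ReLU network, multiply the last filter by $H$, and take $Y\equiv M-\varepsilon$. Then $\mathcal L_\infty=\varepsilon^2$ and $\mathcal L_\sqcap=\langle(\varepsilon-Mq)^2\rangle$. As $\varepsilon\to\infty$, the difference $\varepsilon-\sqrt{\mathcal L_\sqcap}$ tends to $M\langle q\rangle$. By reflection symmetry, $\langle q\rangle\to\kappa$ as $\eta\to0$.

For $\theta$, use $2^{-d}\sum_\xi\phi_\xi$ in all layers and multiply the last filter by $-H$. Take $Y\equiv0$, $\varepsilon=2^{-L}M$, and the 1-Lipschitz nonlinearity
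$$\sigma(u)=\max(u,0)+\min(u+M-\varepsilon,0).$$
Then $\Phi(X)\equiv-\varepsilon$ and $\Phi(\sqcap_AX)=-(\varepsilon-Mq)_+$. If $|t_i|>(A-R)/2$ for some $i$, then $q(t)\ge2^{-L}$ for small $\eta$, because all $L$ steps may point outward in coordinate $i$. Elsewhere $q=0$. Thus $\mathcal L_\sqcap\to\theta\varepsilon^2$.

*Comparison with (1).* Put $c=C/H^2$ and $x=d\beta$. Since $A\ge B$, we have $c\ge(1+\beta)^d-1\ge x$. Also $2\kappa\le\min(x,2)$. Hence $\kappa^2\le c/2$, and squaring the second inequality in (4) gives (1) with a factor of two on its last term.

The printed form follows if $4\kappa^2\le c$. This holds for $x\le1$ and for $x\ge4$, which covers the case $d=1$, $A\ge R$. If $d\ge2$ and $1<x<4$, Bernoulli's inequality gives $\kappa\le1-(1-x/4)^2$. Therefore
$$4\kappa^2\le x^2(1-x/8)^2\le\tfrac{32}{27}x\le x+x^2/4\le c .$$

For a counterexample in the remaining case, take $d=A=B=L=1$, $K=2$, $X\equiv1$, $Y\equiv-2$, and a ReLU layer with filter $\phi_{+1}$. Then $\mathcal L_\infty=9$, $C=2$ and $\mathcal L_\sqcap\to4$. The right side of (1) tends to $6+\sqrt8<9$. ∎

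## Appendix B. Proof of Theorem 2

Let $P=A+a$. Let $V$ equal $X$ on the cubes $\mathcal C_A+Pk$, $k\in\mathbb Z^d$, and zero elsewhere. The outputs on $\mathcal C_B+Pk$ depend only on the input in $\mathcal C_{A+2a}+Pk$, which meets none of the other cubes. By stationarity, for every $k$,
$$\mathbb E\int_{\mathcal C_B+Pk}|\Phi(X)-\Phi(V)|^2=\mathbb E\int_{\mathcal C_B}|\Phi(X)-\Phi(\sqcap_AX)|^2 .$$
Moreover, $\mathbb E\int_{\mathcal C_P+Pk}|X-V|^2=m(P^d-A^d)$. Lemma 1 in Appendix F yields
$$B^{-d}\,\mathbb E\int_{\mathcal C_B}|\Phi(X)-\Phi(\sqcap_AX)|^2\le\Lambda^2m\gamma . \tag{9}$$

The two outputs coincide on $\mathcal C_B\cap\mathcal C_{(A-R)_+}$, which is a fraction $\theta$ of $\mathcal C_B$. By (2), this set contributes $\theta\mathcal L_\infty$ to $\mathcal L_\sqcap$. On the rest of $\mathcal C_B$, the triangle inequality, (2) and (9) give the second term of (5). With $\varepsilon=\sqrt{\mathcal L_\infty}$, the Cauchy–Schwarz inequality then gives
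$$\varepsilon-\Lambda\sqrt{m\gamma(1-\theta)}\le\sqrt\theta\cdot\sqrt\theta\,\varepsilon+\sqrt{1-\theta}\,\big(\sqrt{1-\theta}\,\varepsilon-\Lambda\sqrt{m\gamma}\big)_+\le\sqrt{\mathcal L_\sqcap},$$
which is (6).

For optimality, let $p$ be a bounded probability density on $[-R/2,R/2]^d$, and let $0\le\lambda\le\Lambda$. The pooling model
$$\Phi(x)(t)=\lambda\Big(\int|x(t-s)-\sqrt m|^2p(s)\,ds\Big)^{1/2}$$
satisfies Assumption 3, because $|\Phi(x)-\Phi(x')|^2\le\lambda^2\,p*|x-x'|^2$. Take $X\equiv\sqrt m$ and $Y\equiv\varepsilon$, so that $\mathcal L_\infty=\varepsilon^2$. As $p$ concentrates equally at the $2^d$ corners,
$$\mathcal L_\sqcap\to\big\langle(\varepsilon-\lambda\sqrt{mq_*})^2\big\rangle ,$$
with $q_*$ as in Appendix A.

If $d=1$ and $A\ge R$, then $1-\theta=\beta$ and $\gamma=\beta/2$. The choice $\lambda=\min(\Lambda,\varepsilon\sqrt{2/m})$ makes this limit equal to the left side of (5).

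For general $d$ and $A=B\ge R$, take $\lambda=\Lambda$ and then let $\varepsilon\to\infty$. The difference $\varepsilon-\sqrt{\mathcal L_\sqcap}$ tends to
$$\Lambda\sqrt m\,\langle\sqrt{q_*}\rangle\ge\Lambda\sqrt{m/2}\;d\beta(1-\beta)^{d-1}.$$
As $d\beta\to0$, we have $1-\theta\sim d\beta$ and $\gamma\sim d\beta/2$, so this matches (6). ∎

## Appendix C. Proof of Theorem 3 and Corollary 2

Let $Z_k$ be the restriction of $(X,Y)$ to tile $k$. It is a random element of a separable Hilbert space, so it has a regular conditional law given $\mathcal F_k$. Draw $\tilde Z_k$ from this law, using fresh independent randomness for each $k$.

Each $\tilde Z_k$ has the law of $Z_k$, and the $\tilde Z_k$ are independent because the $\mathcal F_k$ are. Together they form a mosaic $(\tilde X,\tilde Y)$. Given $\mathcal F_k$, the elements $Z_k$ and $\tilde Z_k$ are independent and identically distributed. Hence
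$$\mathbb E\int_{\mathcal C_A+Ak}|X-\tilde X|^2\le2B^d\delta_X^2,\qquad\mathbb E\int_{\mathcal C_B+Ak}|Y-\tilde Y|^2\le2B^d\delta_Y^2 .$$

Write $\|U\|_{(k)}^2=B^{-d}\,\mathbb E\int_{\mathcal C_B+Ak}|U|^2$. By (2), $\|\Phi(X)-Y\|_{(k)}^2=\mathcal L_\infty$ for every $k$. The law of the mosaic is invariant under $A\mathbb Z^d$, so $\|\Phi(\tilde X)-\tilde Y\|_{(k)}^2=\mathcal L_\boxplus$ for every $k$. The triangle inequality gives
$$\big|\sqrt{\mathcal L_\infty}-\sqrt{\mathcal L_\boxplus}\big|\le\inf_k\|\Phi(X)-\Phi(\tilde X)\|_{(k)}+\sqrt2\,\delta_Y .$$
By Lemma 1, the infimum is at most $\sqrt2\Lambda\delta_X$. This proves (7).

For Corollary 2(i), let $\mathcal F_k$ be generated by $(X,Y)$ on $\mathcal C_B+Ak$. Points in different such cubes are more than $\rho$ apart, so the $\mathcal F_k$ are independent. The integrands in Definition 1 vanish on $\mathcal C_B+Ak$, and the first is at most $v$ elsewhere. Thus we may take $\delta_Y=0$ and $\delta_X^2=v(A^d-B^d)/B^d$.

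For (ii), write $Z=(X,Y)$ and let $\mathcal F_k$ be generated by the noise in tile $k$. By martingale convergence,
$$\alpha(r):=\mathbb E\big|Z(0)-\mathbb E[Z(0)\mid W|_{\mathcal C_r}]\big|^2\to0\quad\text{as }r\to\infty .$$
For $t\in\mathcal C_{A-r}$, the cube $t+\mathcal C_r$ lies in $\mathcal C_A$. The remaining points make up a fraction at most $dr/A$ of the tile. Thus we may take
$$\delta_X^2+\delta_Y^2\le\alpha(r)+\frac{dr}{A}\,\mathbb E|Z(0)|^2 .$$
Let $A\to\infty$ and then $r\to\infty$. ∎

## Appendix D. Proof of Theorem 4

The construction borrows the interpolation principle of Shamir's secret sharing [14]. Write $Q_T=\{0,\dots,T-1\}^d$, $D=Q_{\rho+1}$ and $N=(A+\rho)^d$. Fix a prime $p>N$. Let $\mathcal V$ be the space of functions $\mathbb F_p\to\mathbb F_p$, and let $\mathcal P\subset\mathcal V$ consist of the polynomials of degree less than $N$. Put $\varphi_0(a)=0$ and $\varphi_1(a)=a^N$.

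*The inputs.* For $i\in\{0,1\}$, draw independent pairs $(a_u,z_u)$, $u\in\mathbb Z^d$. Here $a_u$ is uniform on $\mathbb F_p$, and $z_u$ is uniform on $\mathcal V$ subject to $z_u(a_u)=\varphi_i(a_u)$.

The *symbol* at $t$ is the tuple $(a_{t+j},z_{t+j})_{j\in D}$, taken modulo the addition of one common element of $\mathcal P$ to all the $z_{t+j}$. There are finitely many symbols. Let $X^i(t)$ be the standard basis vector indexed by the symbol at $t$. This input is stationary and has range $\rho$.

*The window laws agree.* The symbols in $\mathcal C_A$ depend on the $N$ pairs indexed by $\mathcal C_A+D$. Condition on the $a_u$ in these pairs, whose law does not depend on $i$. By interpolation, some $c\in\mathcal P$ agrees with $\varphi_1$ at all these points. Adding $c$ to every $z_u$ maps the conditional law for $i=0$ to the conditional law for $i=1$, and it changes no symbol.

*Large patterns are far apart.* Let $\mathcal S$ be the set of patterns on $Q_T$ that $X^0$ takes with positive probability. Consider a realization of $X^1$ in which the $a_u$, $u\in Q_{T+\rho}$, are distinct. This event has probability at least $1-(T+\rho)^{2d}/p$. Let $y\in\mathcal S$ be generated by pairs $(a'_u,z'_u)$ with $z'_u(a'_u)=0$.

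At each $t\in Q_T$ with $X^1(t)=y(t)$, there is $c_t\in\mathcal P$ such that $a_u=a_u'$ and $z_u=z'_u+c_t$ for all $u\in t+D$. Join two such sites $t,t'$ if $t+D$ meets $t'+D$. In that case $c_t=c_{t'}$. On a connected component $E$ there is therefore a single $c\in\mathcal P$ with
$$a_u^N=z_u(a_u)=c(a_u)\qquad\text{for all }u\in E+D .$$
A polynomial of degree $N$ has at most $N$ roots, so $|E+D|\le N$.

The Brunn–Minkowski inequality states that $\mathrm{vol}(U+U')^{1/d}\ge\mathrm{vol}(U)^{1/d}+\mathrm{vol}(U')^{1/d}$ for nonempty compact sets. With $U=E+[0,1]^d$ and $U'=[0,\rho]^d$, it gives $|E+D|^{1/d}\ge|E|^{1/d}+\rho$. Hence
$$\frac{|E|}{|E+D|}\le\Big(1-\frac\rho{N^{1/d}}\Big)^d=\frac{A^d}{(A+\rho)^d}=:\tau .$$
The sets $E+D$ are disjoint subsets of $Q_{T+\rho}$. Thus $X^1$ and $y$ agree on at most $\tau(T+\rho)^d$ sites. Every other site contributes $2$ to their squared Euclidean distance.

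*The network.* By Lemma 2 in Appendix F, some ReLU CNN with $\Lambda\le1$ outputs
$$T^{-d/2}\operatorname{dist}\big(x(t+\cdot)|_{Q_T},\,\mathcal S\big)$$
whenever the values of $x$ are basis vectors. For this network $\mathcal L^0_\infty=0$. For large $T$ and $p>(T+\rho)^{2d}$,
$$\mathcal L_\infty^1\ge2\Big(1-\frac{(T+\rho)^{2d}}p\Big)\Big(1-\tau\Big(1+\frac\rho T\Big)^d\Big).$$
Choose $T$ large and then $p$ large. ∎

## Appendix E. Proof of Theorem 5

If $X$ is noise-driven, then $\Gamma(A)\to0$ by Corollary 2(ii). Conversely, suppose that $\Gamma(A)\to0$.

Let $\zeta>0$ be a lower bound on the distance between distinct values of $X$. For patterns $x,y$ on $Q_T$, let $d_T(x,y)$ be the fraction of sites at which they differ. Let $X^\circ$ be the mosaic with tiles of width $A$, shifted by an independent uniform element of $Q_A$. Then $\mathcal L_\boxplus=\mathbb E|\Phi(X^\circ)(0)|^2$.

*Step 1: Networks as test functions.* We claim that every $\lambda$-Lipschitz function $F$ for $d_T$ satisfies
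$$|\mathbb EF(X)-\mathbb EF(X^\circ)|\le\lambda\Gamma(A)/\zeta . \tag{10}$$
Indeed, $\|x-y\|_2\ge\zeta T^{d/2}d_T(x,y)$. For every large constant $b$, Lemma 2 therefore gives a network with $\Lambda\le1$ and output $\zeta F/\lambda+b$. For a bounded random variable $U$, we have $\sqrt{\mathbb E(U+b)^2}-b\to\mathbb EU$ as $b\to\infty$. This proves (10).

*Step 2: Block averages converge to constants.* Fix $T$ and a 1-Lipschitz function $f$ for $d_T$. The average
$$f_n(x)=n^{-d}\sum_{k\in Q_n}f\big(x(Tk+\cdot)\big)$$
is 1-Lipschitz for $d_{nT}$. By the ergodic theorem, $f_n(X)$ converges in $L^1$ to some $f_\infty$.

If $A$ is coprime to $T$, the points $Tk$ are equidistributed modulo $A$. Since the tiles are independent, $f_n(X^\circ)\to c_A:=\mathbb Ef(X^\circ)$ in $L^1$. Applying (10) to $|f_n-c_A|$ and letting $n\to\infty$ gives $\mathbb E|f_\infty-c_A|\le\Gamma(A)/\zeta$. As $A$ can be arbitrarily large, $f_\infty$ is almost surely constant, and so it equals $\mathbb Ef(X)$.

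*Step 3: Almost block independence.* Now fix any $A$ and a multiple $T$ of $A$. Let $Z$ be the pattern on $Q_T$ made of $(T/A)^d$ independent copies of $X|_{Q_A}$. For $f$ as in Step 2, put
$$F_n(x)=\min_{j\in Q_A}f_n\big(x(j+\cdot)\big).$$
This function is $(1+A/(nT))^d$-Lipschitz for $d_{nT+A}$. Step 2 gives $\mathbb EF_n(X)\to\mathbb Ef(X)$. Choosing $j$ to align with the tiles gives $\mathbb EF_n(X^\circ)\le\mathbb Ef(Z)$. By (10), $\mathbb Ef(X)-\mathbb Ef(Z)\le\Gamma(A)/\zeta$.

By Kantorovich–Rubinstein duality on a finite metric space, the supremum of the left side over 1-Lipschitz $f$ is the least expected distance over couplings. Hence some coupling satisfies
$$\mathbb E\,d_T(X|_{Q_T},Z)\le\Gamma(A)/\zeta . \tag{11}$$

*Step 4: Coding from noise.* Choose widths $A_n$, $n\ge1$, with $\Gamma(A_n)\le2^{-n}$ and $A_{n+1}\ge4^nA_n$. Independently for each $n$, mark each site independently with probability $\pi_n>0$. Partition $\mathbb Z^d$ into the Voronoi cells of these marks, breaking ties lexicographically.

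As $\pi_n\to0$, the gap between the distances from the origin to the two nearest marks tends to infinity in probability. We can therefore choose $\pi_n$ so that $\{t:\|t\|_\infty\le A_{n+1}\}$ lies in one level-$n$ cell with probability at least $1-2^{-n}$. The *level-$n$ blocks* are the cubes $u+A_nk+Q_{A_n}$ that are contained in the cell of a level-$n$ mark $u$.

We construct fields $X_n$ such that, given all the marks, the level-$n$ blocks carry independent copies of $X|_{Q_{A_n}}$. Sites outside these blocks receive a fixed value. All sampling for a block uses fresh noise stored at its corner, so each $X_n$ is a shift-equivariant function of one i.i.d. field. The field $X_1$ is sampled directly.

Call a level-$(n+1)$ block *good* if it lies in one level-$n$ cell. A good block contains a cube of width $A_n(\lfloor A_{n+1}/A_n\rfloor-1)\ge A_{n+1}-2A_n$ that is tiled by level-$n$ blocks. Take the lexicographically first such cube. On it, sample $X_{n+1}$ given $X_n$ from the coupling (11), and extend the sample to the whole block using the conditional law of $X$. Fill all other level-$(n+1)$ blocks with fresh samples. Distinct blocks use disjoint sets of level-$n$ blocks, so conditional independence is preserved.

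In a good block, the expected fraction of changed sites is at most $2^{-n}/\zeta+2d\,4^{-n}$. The origin lies in a good block with probability at least $1-2^{-n}-2^{-n-1}$. Averaging over a large cube and using stationarity, we obtain
$$P\big(X_{n+1}(0)\ne X_n(0)\big)\le2^{-n}(1/\zeta+2d+2).$$
By the Borel–Cantelli lemma, $X_n$ stabilizes at every site, and the limit is noise-driven. The level-$n$ blocks have density tending to one and width tending to infinity. Any fixed finite set therefore lies in a single block with probability tending to one, so the limit has the law of $X$. ∎

## Appendix F. Proofs of Lemmas 1 and 2

The first lemma is a variant, for inputs that need not be stationary, of the estimate for stationary inputs in [13].

**Lemma 1.** *Let $\Phi$ satisfy Assumption 3. Let $U,V$ be random, locally square-integrable signals with $\mathbb E\int_{\mathcal C_P+Pk}|U-V|^2\le\eta$ for all $k\in\mathbb Z^d$. Then*
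$$\inf_k\ \mathbb E\int_{\mathcal C_P+Pk}|\Phi(U)-\Phi(V)|^2\le\Lambda^2\eta .$$

*Proof.* Let $J$ be a cube made of $n^d$ of the cells $\mathcal C_P+Pk$. Let $J'$ be obtained by adding $r=\lceil R/P\rceil$ layers of cells on every side. Setting the inputs to zero outside $J'$ does not change the outputs on $J$. Therefore
$$\mathbb E\int_J|\Phi(U)-\Phi(V)|^2\le\mathbb E\|\Phi(\mathbf 1_{J'}U)-\Phi(\mathbf 1_{J'}V)\|_2^2\le\Lambda^2(n+2r)^d\eta .$$
Divide by $n^d$ and let $n\to\infty$. ∎

**Lemma 2.** *Let $\mathcal X$ be a finite set of patterns on $Q_T$. Let $F:\mathcal X\to[0,\infty)$ satisfy $|F(x)-F(y)|\le T^{-d/2}\|x-y\|_2$. There is a ReLU CNN on $\mathbb Z^d$ with $\Lambda\le1$ whose output at $t$ is $F(x(t+\cdot)|_{Q_T})$ whenever this pattern lies in $\mathcal X$.*

*Proof.* We use a polyhedral form of McShane's extension formula. Let $\mathcal U$ be a finite, nonempty, symmetric set of unit vectors that contains $(x-y)/\|x-y\|_2$ for all distinct $x,y\in\mathcal X$. Define
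$$f(x)=\min_{y\in\mathcal X}\Big[F(y)+T^{-d/2}\max_{u\in\mathcal U}u^{\mathsf T}(x-y)\Big].$$
This function is nonnegative, is $T^{-d/2}$-Lipschitz, and equals $F$ on $\mathcal X$. Put $\Phi(x)(t)=f(x(t+\cdot)|_{Q_T})$. Each site belongs to $T^d$ translates of $Q_T$, so $\Phi$ is 1-Lipschitz in $\ell^2$.

One convolution with biases computes all the affine functions in the definition of $f$. Pointwise ReLU layers then compute the maxima and the minimum, using $\max(a,b)=b+(a-b)_+$ and $b=b_+-(-b)_+$. The final ReLU has no effect because $f\ge0$. ∎
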